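# Cumulative weighting optimization can stall on an easy traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract** On traveling salesman problems, cumulative weighting optimization (CWO) and the cross-entropy method draw tours from a transition matrix and move that matrix toward the weighted arc frequencies. We ask whether this update converges to optimal tours when sampling error is negligible. It need not, even on a metric instance with no local optima under 2-exchanges. The instance has $n$ cities, and optimal tours use $n/2$ short arcs. For every fixed concave Lipschitz weighting function other than the identity, the infinite-sample algorithm started from the uniform matrix stalls at $(1+o(1))(3\kappa n/\log n)^{2/3}$ short arcs, where $\kappa$ is an explicit constant. With a random starting city and at least $n^{11}$ samples per iteration, the Monte Carlo algorithm stays trapped for exponentially many iterations with high probability. If the frequencies are replaced by the exact Kullback–Leibler projection, the infinite-sample algorithm with a random starting city and constant smoothing converges to optimal tours on the same instance.

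**Keywords** Cumulative weighting · Cross-entropy method · Traveling salesman problem · Construction bias

## 1 Introduction

Routing and scheduling problems are often attacked with model-based methods, which sample solutions from a distribution and refit the distribution to the better samples. Cumulative weighting optimization (CWO), due to Lin and Marcus [1], weights the samples by applying a concave function to their cumulative distribution. The cross-entropy (CE) method is a limiting case. The convergence analysis in [1] covers the unprojected method and its Kullback–Leibler (KL) projection onto a natural exponential family.

The traveling salesman algorithm of [1, Sect. 5.1] belongs to neither case. Following [2], it builds a tour from a transition matrix, renormalizing each row over the unvisited cities, and takes the weighted arc frequencies as the new matrix. This update is derived from a product formula that omits the renormalization. Does the omission matter, and can a suitable weighting function compensate for it?

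Earlier work is of two kinds. The first identifies biases in constructive sampling. Merkle and Middendorf [3] found such a bias in a deterministic model of ant algorithms and studied its fixed points on permutation problems composed of small subproblems. Blum and Dorigo [4] showed that search bias can lower the expected solution quality, and Meuleau and Dorigo [5] gave a gradient update that accounts for the renormalization. In survey sampling, drawing without replacement is known to flatten inclusion probabilities [6].

The second kind bounds running times. The CE method solves the binary problem OneMax in polynomial time with a moderately large sample [7]. For tours, the closest result is by Wu, Möhring and Lai [8]. They study a variant that keeps only the best sample and bounds the matrix entries. On simple instances it takes polynomial time with $\omega(\log n)$ samples, and it can take exponential time with $O(\log n)$ samples.

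We prove a failure that persists with large samples, for weighting functions that do not depend on $n$. When a typical tour of our instance has $r$ short arcs, weighting gains about $\kappa\sqrt r$ of them per iteration, while renormalization loses about $(r^2/n)\log(n/r)$. The two balance far below the optimum. Renormalization also pulls asymmetric matrices back toward symmetry, which prevents escape when the starting city is random and the sample size is at least $n^{11}$. We know of no earlier asymptotically exact stagnation level, or exponential lower bound caused by this bias, for the arc-frequency update on tours.

Section 2 states the problem, and Sect. 3 defines the weights and the algorithm. Section 4 locates the stagnation level (Theorem 1), proves stability under small disturbances, and treats the Monte Carlo version (Theorem 2). Section 5 shows that the exact projection removes the failure (Theorem 3).

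## 2 Problem

Consider $n=2m\ge 6$ cities arranged in pairs, and write $i'$ for the *twin* of city $i$. The *twin arcs* $(i,i')$ have length $d\in(0,1)$. All other arcs are *ordinary* and have length 1. A tour is an ordering $X=(X_1,\dots,X_n)$ of the cities. Its arcs are $(X_x,X_{x+1})$ for $x<n$, together with the *closing arc* $(X_n,X_1)$.

Let $\Gamma(X)$ be the indicator matrix of these arcs, and let $H(X)$ count the twin arcs among them. The length of $X$ is $n-(1-d)H(X)$, so the problem is to maximize $H$. Every value $0,\dots,m$ is attained.

**Remark 1** The nearest neighbor rule solves this instance. Moreover, if $i$ and $i'$ are not adjacent in a tour, the 2-exchange that removes the arcs leaving them shortens the tour.

A stochastic matrix $\theta$ with zero diagonal and positive off-diagonal entries generates tours with the law

$$P_\theta(X)=\frac1n\prod_{x<n}\frac{\theta(X_x,X_{x+1})}{\sum_{y>x}\theta(X_x,X_y)}. \tag{1}$$

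The starting city in (1) is uniformly random, as in [8]. To cover the fixed start of [2], we also consider a *depot version*, in which every tour begins at an additional city at distance 1 from all the others. We use (1) unless the depot is mentioned.

## 3 Probability weighting functions

The following assumption is in force throughout.

**Assumption 1** The function $w:[0,1]\to[0,1]$ is nondecreasing, concave and $L$-Lipschitz, with $w(0)=0$ and $w(1)=1$. It is not the identity and does not depend on $n$.

This includes all optimal-seeking weighting functions of [1], and it implies $w(u)>u$ on $(0,1)$. With $G_h=P_\theta(H\ge h)$, the reweighted law is

$$Q_\theta(X)=\varphi(H(X))P_\theta(X),\qquad \varphi(h)=\frac{w(G_h)-w(G_{h+1})}{G_h-G_{h+1}}. \tag{2}$$

The function $\varphi$ is nondecreasing and takes values in $[0,L]$. Put $T(\theta)=E_{Q_\theta}[\Gamma]$.

For an integrable random variable $Y$ with quantile function $q_Y$, define the reweighted expectation $E^w[Y]=\int_0^1w'(u)q_Y(1-u)\,du$. It commutes with shifts and positive scalings, and

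$$|E^w[Y]-E^w[Y']|\le L\,E|Y-Y'|. \tag{3}$$

Under $P_\theta$ we have $E^w[H]=\sum_{h\ge1}w(G_h)=E_{Q_\theta}[H]$.

**Definition 1** The *selection intensity* $\kappa>0$ is the reweighted expectation of a standard normal variable. The *stagnation level* is

$$h_n=\Big(\frac{3\kappa n}{\log n}\Big)^{2/3}.$$

**Example 1** For $w(u)=1-(1-u)^2$ we have $\kappa=1/\sqrt\pi$. The choice $w(u)=\min(u/\rho,1)$ gives the CE method with elite fraction $\rho\in(0,1)$, with weight shared among ties. In that case $\kappa$ is the mean of the upper $\rho$-tail of the standard normal law.

**Algorithm 1** (CWO with arc frequencies)

1. Choose a sample size $N$ and smoothing factors $\alpha_k\in(0,1]$. Let $\theta_0$ be uniform off the diagonal.
2. At iteration $k$, draw $N$ independent tours from $P_{\theta_k}$. Let $\hat G_h$ be the fraction with $H\ge h$.
3. Divide the weight $w(\hat G_h)-w(\hat G_{h+1})$ equally among the tours with $H=h$. Let $\hat\theta_k$ be the weighted sum of the matrices $\Gamma$ of all $N$ tours.
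4. Set $\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_k\hat\theta_k$ and return to step 2.

The *exact version* replaces $\hat\theta_k$ by $T(\theta_k)$. Any convention may be used if a denominator in (1) vanishes, since this does not happen on the events considered below.

**Remark 2** Step 3 combines the CWO_U weights and the matrix update of [1]. We smooth the matrices as in [2]. We leave out the adaptive parameters and the mixture sampling of [1, Algorithm 2].

## 4 Convergence and stability analysis

Let $\mathcal G$ be the group of permutations of the cities that preserve the pairing. The $\mathcal G$-invariant stochastic matrices are the matrices $\bar\theta(p)$, with entry $p$ on twin arcs and $q=(1-p)/(n-2)$ on ordinary arcs. Put $r=p/q$ and $s=r-1$. We write $\bar P$, $\bar E$ and $\bar Q$ for the law, expectation and reweighted law at $\bar\theta(p)$.

In this section $n$ is sufficiently large, and all estimates are uniform over

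$$1\le r\le 3h_n. \tag{4}$$

The letters $c$ and $C$ denote positive constants depending only on $w$, and on $\varepsilon$ where it appears. In the range (4), $r\le n^{2/3}$, $r^2/n\le C\sqrt r/\log n$, and $np=r+O(r^2/n)$.

### 4.1 Exact version

The exact version preserves invariance under $\mathcal G$, so it suffices to study $\bar P$. After position $x$, let $\mathcal F_x$ be the history, $U_x$ the set of unvisited cities, $t_x=n-x$ its size, and $K_x$ the number of pairs contained in $U_x$.

Call $X_x$ an *opener* if its twin lies in $U_x$, and let $I_x$ be the indicator of this event, with $I_0=0$. Let $J_x$ indicate that the arc leaving $X_x$ is a twin arc. For $x<n$,

$$\bar E[J_x\mid\mathcal F_x]=I_x\pi_x,\qquad \pi_x=\frac r{t_x+s},\qquad \bar E[I_{x+1}\mid\mathcal F_x]=\frac{2K_x}{t_x+sI_x}.$$

Equivalently, an opener *pulls* its twin into the next position with probability $s/(t_x+s)$. In all other cases the next city is uniform in $U_x$. We first bound the chance that given cities remain unvisited.

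**Lemma 1** *Let $S\subset U_x$ be nonempty and $\mathcal F_x$-measurable, and let $z\ge x$. Then*

$$\bar P(S\subset U_z\mid\mathcal F_x)\le\Big(\frac{t_z+s}{t_x+s}\Big)^{|S|}. \tag{5}$$

*If $|S|=2$, then also*

$$\bar P(S\subset U_z\mid\mathcal F_x)\le C\,\frac{t_z(t_z+r)}{t_x(t_x+r)}. \tag{6}$$

*Consequently, for $1\le x\le n$,*

$$\bar EI_x\le C\frac{t_x+r}n,\qquad \bar EJ_x\le C\frac rn,\qquad \bar E[K_xI_x]\le C\frac{t_x^3}{n^2}\ \text{ if } t_x\ge r. \tag{7}$$

*Proof* A step with $t$ unvisited cities avoids $S$ with probability at most $1-|S|/(t+s)\le(1-1/(t+s))^{|S|}$. Multiplying these bounds gives (5).

For (6) we may assume $t_z\ge2$. A pull is always followed by a uniform step, so two consecutive steps starting with $t$ unvisited cities avoid $S$ with probability at most $1-2/t$. These factors telescope to the bound $(t_z+1)/t_x$. Using (5) while $t\ge\lceil r\rceil$ and this bound afterwards gives (6).

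By (6), $\bar EK_x\le Ct_x(t_x+r)/n$. This yields the bound on $\bar EI_x$, and hence the bound on $\bar EJ_x$ for $x<n$. For $J_n$, apply (5) to $\{X_1'\}$. Finally,

$$\bar E[K_xI_x]\le 2\bar E[K_{x-1}(K_{x-1}-1)]/t_{x-1},$$

and (5) with $|S|=4$ gives the last bound. □

Define

$$H_0=\sum_{x<n}J_x,\qquad A=\sum_{x<n}I_x\pi_x,\qquad M=H_0-A,\qquad \lambda=\sum_{x<n}\frac{t_x}{n-1}\pi_x.$$

Then $H=H_0+J_n$, and $M$ is the final value of a martingale. The next lemma measures the loss caused by renormalization.

**Lemma 2** *We have*

$$\bar E|A-\lambda|\le\frac{C\sqrt r}{\log n},\qquad \lambda=r-\frac{r^2}n\log\frac nr+O\Big(\frac{\sqrt r}{\log n}\Big).$$

*Furthermore, $\bar EH=(1+o(1))r$, $\bar EM^2\le Cr$, and $\bar EA^2+\bar EH^2\le Cr^2$.*

*Proof* Consider positions $x\ge0$ with $t=t_x\ge r+2$. Write

$$I_{x+1}=\frac{2K_x}t-b_x+\xi_{x+1},\qquad b_x=\frac{2sK_xI_x}{t(t+s)},$$

where the $\xi_{x+1}$ are martingale differences. By (7), $\bar Eb_x\le Crt/n^2$ and $\bar E\xi_{x+1}^2\le Ct/n$.

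The ratio $Y_x=2K_x/(t(t-1))$ satisfies

$$Y_0=\frac1{n-1},\qquad Y_{x+1}-Y_x=\frac{2(b_x-\xi_{x+1})}{(t-1)(t-2)}.$$

Summing, and using orthogonality for the martingale part, we obtain

$$\bar E|Y_x-Y_0|\le \frac{Cr}{n^2}\log\frac nt+\frac C{t\sqrt n}.$$

Now multiply the identity

$$I_{x+1}-\frac{t_{x+1}}{n-1}=(t-1)(Y_x-Y_0)-b_x+\xi_{x+1}$$

by $\pi_{x+1}\le r/(t-1)$ and sum over these positions. The three resulting sums have $L^1$ norms at most

$$C\Big(\frac{r^2}n+\frac{r\log n}{\sqrt n}\Big),\qquad C\frac{r^2}n,\qquad Cr\sqrt{\frac{\log n}n}.$$

By (7), the remaining $O(r)$ positions contribute at most $Cr^2/n$ to $\bar E|A-\lambda|$. All these terms are $O(\sqrt r/\log n)$.

The formula for $\lambda$ follows from

$$\lambda=r-\frac{rs}{n-1}\sum_{t=1}^{n-1}\frac1{t+s},$$

where the sum equals $\log(n/r)+O(1)$. The estimates for $\bar EH$ and $\bar EM^2\le\bar EA$ follow. Since $A\le\sum_{x<n}\pi_x\le r(1+\log n)$ and $A^2\le A|A-\lambda|+\lambda A$, we get $\bar EA^2\le Cr^2$. The bound on $\bar EH^2$ follows from $H\le1+A+|M|$. □

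We now compare the loss with the gain from weighting. Let $D(r)=E_{\bar Q}[H]-np$.

**Proposition 1** *Fix $\varepsilon\in(0,1)$. Then $|D(r)|\le C\sqrt r$. Moreover, $D(r)\ge c\sqrt r$ if $r\le(1-\varepsilon)h_n$, and $D(r)\le-c\sqrt r$ if $r\ge(1+\varepsilon)h_n$.*

*Proof* By (3), (7) and Lemma 2,

$$\frac{D(r)}{\sqrt r}=E^w\Big[\frac M{\sqrt r}\Big]-\frac{r^{3/2}}n\log\frac nr+O\Big(\frac1{\log n}\Big). \tag{8}$$

The function $r^{3/2}n^{-1}\log(n/r)$ increases on the range (4). At $r=\gamma h_n$ with fixed $\gamma>0$, it tends to $\gamma^{3/2}\kappa$. Also $M/\sqrt r$ is bounded in $L^2$. This proves the first claim, and it shows that convergence of $M/\sqrt r$ in law implies convergence of its reweighted expectation.

For the other two claims, a subsequence argument reduces the proof to two cases.

Suppose first that $r\to\infty$. By (7),

$$\bar E\sum_{x<n}I_x\pi_x^2\le C(r^2/n)\log n=o(r).$$

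Hence the sum of the conditional variances of the increments of $M/\sqrt r$ tends to 1 in probability, while the increments are bounded by $r^{-1/2}$. By the martingale central limit theorem [9, Sect. 3.2], $M/\sqrt r$ converges to a standard normal variable. The first term in (8) therefore tends to $\kappa$, which gives both inequalities.

Suppose next that $r\to r_0<\infty$. The conditional probabilities $I_x\pi_x$ have sum tending to $r_0$ and sum of squares tending to 0, in probability. By the Poisson limit theorem for adapted indicators [10], $H_0$ converges to a Poisson variable $Y$ with mean $r_0$. Thus $D(r)$ tends to

$$\sum_{h\ge1}\big(w(P(Y\ge h))-P(Y\ge h)\big)>0.\qquad\square$$

The main result for the exact version follows.

**Theorem 1** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. For all sufficiently large even $n$ and all smoothing factors, the exact version of Algorithm 1 satisfies*

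$$E_{\theta_k}[H]\le(1+\varepsilon)h_n\quad\text{for every }k, \tag{9}$$

$$E_{\theta_k}[H]\ge(1-\varepsilon)h_n\quad\text{whenever }\sum_{j<k}\alpha_j\ge C\sqrt{h_n}. \tag{10}$$

*The same holds in the depot version.*

*Proof* Write $\theta_k=\bar\theta(p_k)$ and $v_k=np_k$. Then $r_0=1$ and

$$v_{k+1}=v_k+\alpha_k\big(D(r_k)+\delta_k\big) \tag{11}$$

with $\delta_k=0$. For later use, we allow any $|\delta_k|\le1/n$.

Apply Proposition 1 with $\varepsilon/4$. The increment in (11) is at least $c\alpha_k\sqrt{v_k}$ when $v_0\le v_k\le(1-\varepsilon/3)h_n$. It is negative when $(1+\varepsilon/3)h_n\le v_k\le2h_n$. Throughout $[v_0,2h_n]$ it is $O(\sqrt{h_n})$.

By induction, $v_k$ stays in $[v_0,(1+\varepsilon/2)h_n]$. Once it reaches $(1-\varepsilon/2)h_n$, it never falls below that value. Until then, $\sqrt{v_k}$ grows by at least $c\alpha_k$ per step. Since $E_{\theta_k}[H]=(1+o(1))v_k$, both claims follow.

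In the depot version, symmetry keeps every entry to or from the depot equal to $1/n$. Hence $q=(1-p-1/n)/(n-2)$, and again $r_0=1$ and $np=r+O(r^2/n)$. The order of the other cities has the law $\bar P$ with ratio $r$, and the objective is $H_0$. Equation (8) is unchanged, so the same proof applies. □

### 4.2 Asymmetric disturbances

Theorem 1 leaves open the possibility that a small loss of symmetry would release the algorithm. We now rule this out for the random start. All norms are maximum norms.

For a vector $\zeta$ with sum zero, let $Z(\zeta)$ be the matrix with zero diagonal, twin entries $Z_{ii'}=\zeta_i$, and ordinary entries $Z_{uv}=-\beta_u-\gamma_v$, where

$$(n-2)\beta_u-\gamma_u-\gamma_{u'}=\zeta_u,\qquad (n-2)\gamma_v-\beta_v-\beta_{v'}=\zeta_{v'}.$$

By diagonal dominance this system has a unique solution, and $\|\beta\|,\|\gamma\|\le\|\zeta\|/(n-4)$. Summing the equations shows that $\beta$ and $\gamma$ have sum zero. For such vectors, the system says exactly that $Z(\zeta)$ has zero row and column sums.

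The matrices of Algorithm 1 are doubly stochastic, so each decomposes as

$$\theta=\bar\theta(p)+Z(\zeta)+B,\qquad p=\frac1n\sum_i\theta_{ii'},\qquad \zeta_i=\theta_{ii'}-p. \tag{12}$$

Here $B$ is supported on ordinary arcs and has zero row and column sums.

Let $f=(u,v)$ be an arc, with $u=X_x$. Put $\Pi_f=\bar\theta_f/\sum_{j\in U_x}\bar\theta_{uj}$ if $v\in U_x$, and $\Pi_f=0$ otherwise. For ordinary arcs, $\Pi_f\le1/t_x$. Define

$$\sigma_f=\mathbf 1\{f\text{ is a non-closing arc of }X\}-\Pi_f,\qquad a_f=\frac{\theta_f}{\bar\theta_f}-1,\qquad S_a=\sum_f\sigma_fa_f.$$

The variable $S_a$ is the linear term of $P_\theta/\bar P$. The average of $a$ over $\mathcal G$ is zero, so

$$\bar E[S_a\mid H]=0. \tag{13}$$

It follows that $E_{\bar Q}[S_a\Gamma]$ has zero row and column sums, and that its twin entries sum to zero. We may therefore write

$$T(\bar\theta(p))=\bar\theta(p^+),\qquad E_{\bar Q}[S_a\Gamma]=Z(\zeta^+)+B^+.$$

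Let $q^+$ be the ordinary entry of $\bar\theta(p^+)$, and put $\nu=np^+=E_{\bar Q}[H]$. Since $\bar EH\le\nu\le L\bar EH$, we have $r/2\le\nu\le Cr$.

Two lemmas prepare the contraction estimate. The first shows that enough twin arcs are chosen late in the tour, even after weighting.

**Lemma 3** $E_{\bar Q}\sum_{x<n}J_x\pi_x\ge c\,\nu\,(r/n)\log n$.

*Proof* By (7) and $\varphi\le L$, there is a constant $\delta\in(0,1/2)$ such that

$$\sum_{x\le(1-\delta)n}\bar Q(J_x=1)\ge\nu/2.$$

Fix positions $x\le(1-\delta)n<y\le n-r-2$. Given a tour with $J_x=1$, remove the cities in positions $x,x+1$ and reinsert them, in the same order, in positions $y,y+1$. If this would separate two adjacent twins, use positions $y+1,y+2$ instead. The second choice separates no twins, because two consecutive arcs cannot both be twin arcs.

This operation decreases neither $H_0$ nor $H$. The same cities are openers, and only the moved pair goes to a later position. The moved opener still has at least $r$ cities after it. Since

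$$\bar P(X)=\frac{r^{H_0}}{n!}\prod_{x:I_x=1}\frac{t_x}{t_x+s} \tag{14}$$

and $\varphi$ is nondecreasing, the new tour has at least half the $\bar Q$-probability of the old one. Each of the two branches of the operation is injective. Hence

$$\bar Q(J_x=1)\le2\bar Q(J_y=1)+2\bar Q(J_{y+1}=1).$$

Summing over $x$ gives $\bar Q(J_y=1)+\bar Q(J_{y+1}=1)\ge\nu/(4n)$. Multiply by $\pi_y\le\pi_{y+1}$ and sum over $y$. The claim follows because $\sum_{r+2\le t<\delta n}r/(t+s)\ge cr\log n$. □

For an ordinary arc $e$, let $\mathcal N(e)$ consist of the seven other arcs, in either direction, between the two pairs that $e$ joins. The second lemma shows that these arcs have little influence on $e$.

**Lemma 4** *We have $\bar E\sum_{x<n}I_x/t_x\le C$ and*

$$\bar E\sum_{e\in X\text{ ordinary}}\ \sum_{f\in\mathcal N(e)}|\sigma_f|\le C.$$

*Proof* The first bound follows from (7). In the second, the closing arc $e$ contributes at most 7, so we consider $e=(X_x,X_{x+1})$ with $x<n$.

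We begin with the terms $\Pi_f$. Suppose that $f\in\mathcal N(e)$ has tail $X_z$ and head in $U_z$. There are four cases.

1. If $z<x$, then $X_z$ is an opener and $\Pi_f\le I_z/t_z$.
2. If $z=x$, the head is $X_{x+1}'$ and $\Pi_f\le I_{x+1}/t_{x+1}$.
3. If $z=x+1$, the head is $X_x'$ and $\Pi_f\le2I_x/t_x$.
4. If $z>x+1$, both $X_x'$ and $X_{x+1}'$ lie in $U_{x+1}$, and $X_z$ is the first of them to be visited. Then $\Pi_f\le V_x:=1/t_z$.

Set $V_x=0$ when case 4 does not occur. Each opener is charged a bounded number of times in cases 1–3, so these cases contribute $O(1)$ in expectation.

For case 4, put $\tau=t_{x+1}$ and write

$$\frac1{t_z}=\frac1\tau+\sum_{t=1}^{\tau-1}\frac{\mathbf 1\{t_z\le t\}}{t(t+1)}.$$

The event $t_z\le t$ means that both twins are unvisited when $t+1$ cities remain. Thus (6) gives

$$\bar E[V_x\mid\mathcal F_{x+1}]\le CI_{x+1}\frac{\tau+r\log n}{\tau(\tau+r)}.$$

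By (7), $\sum_x\bar EV_x\le C(1+r\log^2n/n)\le C$.

It remains to count the ordered pairs $(e,f)$ in which $f$ is also a non-closing arc of $X$. Their number is twice the number in which $f$ comes after $e$. In that case $e$ is known when the tail of $f$ is reached, and $f$ is then taken with conditional probability $\Pi_f$. The expected count is therefore at most twice the expected sum just bounded. □

We can now show that both asymmetric components contract.

**Proposition 2** *We have*

$$\frac{\|\zeta^+\|}{p^+}\le\Big(1-c\frac{\log n}n\Big)\frac{\|\zeta\|}p,\qquad \frac{\|B^+\|}{q^+}\le\Big(1-c\frac{\log n}n\Big)\frac{\|B\|}q.$$

*Proof* Put $\mu(e,f)=E_{\bar Q}[\sigma_f\mid e\in X]$. Then

$$a^+_e:=\frac{E_{\bar Q}[S_a\Gamma_e]}{\bar\theta(p^+)_e}=\sum_f\mu(e,f)a_f.$$

If $g(e,X)$ is invariant under the joint action of $\mathcal G$, then

$$E_{\bar Q}[g(e,X)\mid e\in X]=\frac1{\nu_e}E_{\bar Q}\sum_{\tilde e}g(\tilde e,X). \tag{15}$$

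The sum runs over the arcs of $X$ of the same type as $e$. Here $\nu_e=\nu$ for twin arcs, and $\nu_e=n-\nu\in[n/2,n]$ for ordinary arcs.

*Distant arcs.* Let $W$ be the union of the one or two pairs that meet $e$. Divide the arcs not contained in $W$ into classes: those with a given tail in $W$, those with a given head in $W$, the ordinary arcs outside $W$, and the twin arcs outside $W$. By symmetry, $\mu(e,\cdot)$ is constant on each class. We claim that

$$|\mu(e,f)|\le C/n\quad\text{for ordinary }f\text{ not contained in }W. \tag{16}$$

If the head of $f$ is outside $W$, this follows from $\sum_v|\sigma_{uv}|\le2$.

If the head $v\in W$ has position $y$, then $\sum_{u\notin W}|\sigma_{uv}|\le1+\Lambda_y$, where $\Lambda_y=\sum_{x<y}1/t_x$. Note that $\sum_y\Lambda_y=n-1$, and apply (15) to this upper bound. For ordinary $e$, each position plays the role of $v$ at most once, so the sum in (15) is at most $2n$. For twin $e$, the expectation of that sum is at most $Cr$, because $E_{\bar Q}J_x\le Cr/n$. In both cases the conditional expectation is $O(1)$, which proves (16).

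*Twin arcs.* Let $e=(i,i')$. By the row and column constraints, the sum of $a_f$ over any ordinary class is $O(r\|\zeta\|/p)$. Over the other twin arcs the sum is $-(\zeta_i+\zeta_{i'})/p$. For those arcs, (15) and Lemma 2 give

$$(n-2)|\mu(e,f)|\le E_{\bar Q}[H(H+A)]/\nu\le Cr.$$

For the reverse arc $f=(i',i)$, the variable $\sigma_f$ vanishes on $\{e\in X\}$ unless $e$ is the closing arc. Thus $|\mu(e,f)|\le E_{\bar Q}[J_n]/\nu\le C/n$. Finally, by (15) and Lemma 3,

$$0\le\mu(e,e)\le1-\frac1\nu E_{\bar Q}\sum_{x<n}J_x\pi_x\le1-c\frac rn\log n.$$

Altogether, $|a_e^+|\le\big(1-c(r/n)\log n+Cr/n\big)\|\zeta\|/p$. Since $r\ge1$, this proves the first inequality.

*Ordinary arcs.* Suppose first that $B=0$. An ordinary entry $(u,v)$ of $E_{\bar Q}[S_a\Gamma]$ is then linear in $\zeta$. By symmetry and $\sum_i\zeta_i=0$, it is a combination of $\zeta_u,\zeta_{u'},\zeta_v,\zeta_{v'}$ with coefficients independent of $(u,v)$. The uniqueness in the definition of $Z$ gives $B^+=0$.

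By linearity, we may now assume $\zeta=0$. Then $\zeta^+=0$ and $a=B/q$. The sum of $a_f$ over any ordinary class is at most $8\|a\|$ in absolute value, so by (16) the distant arcs contribute $O(\|a\|/n)$. By (15) and Lemma 4, so do the arcs in $\mathcal N(e)$.

A non-closing arc that leaves a non-opener in position $x$ is ordinary and has $\Pi_e=1/t_x$. Therefore

$$0\le\mu(e,e)\le1-\frac1nE_{\bar Q}\sum_{x<n}\frac{1-I_x}{t_x}\le1-\frac{\log n-C}n,$$

by Lemma 4. This proves the second inequality. □

The linearization is accurate on the set of matrices satisfying

$$\|\zeta\|\le n^{-3}p,\qquad\|B\|\le n^{-3}q. \tag{17}$$

This set is convex, because $p$, $q$, $\zeta$ and $B$ are affine in $\theta$.

**Lemma 5** *Under (17), $P_\theta/\bar P=1+O(n^{-2})$, and for every arc $e$,*

$$T(\theta)_e=\bar\theta(p^+)_e\big(1+O(n^{-4})\big)+Z(\zeta^+)_e+B^+_e.$$

*Proof* We have $\|a\|\le2n^{-3}$, and hence $|S_a|\le4n^{-2}$. Expanding (1) gives $P_\theta/\bar P=1+S_a+O(n^{-4})$. By (13), $P_\theta(H=h)=\bar P(H=h)(1+O(n^{-4}))$. Thus

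$$E_\theta[\Gamma_e\mid H=h]=g_h\big(1+O(n^{-4})\big)+\bar E[S_a\Gamma_e\mid H=h], \tag{18}$$

where $g_h=h/n$ for twin arcs and $g_h=(n-h)/(n(n-2))$ for ordinary arcs. In particular, (18) equals $g_h(1+O(n^{-2}))$.

Averaging (18) with the weights $\bar Q(H=h)$ gives the stated expression. The true weights $Q_\theta(H=h)$ differ from these by numbers $\eta_h$ with sum zero. Since

$$\sum_{h\ge1}\big|w(P_\theta(H\ge h))-w(\bar P(H\ge h))\big|\le Crn^{-4},$$

both $\sum_h|\eta_h|$ and $|\sum_hh\eta_h|$ are at most $Crn^{-4}$. The resulting error is $O(rn^{-5})$ for twin arcs and $O(rn^{-6})$ for ordinary arcs. Both are $O(n^{-4}\bar\theta(p^+)_e)$. □

### 4.3 Monte Carlo version

We show that the contraction outweighs the sampling error. Let $w_N(u)=E\,w(\mathrm{Bin}(N,u)/N)$ be the Bernstein polynomial of $w$, and let $T_N$ be the corresponding map $T$. The function $w_N$ is nondecreasing, concave and $L$-Lipschitz, fixes 0 and 1, and satisfies $|w_N-w|\le L/\sqrt N$. Within the range (4), the constants in Sect. 4.2 depend on the weighting function only through $L$. Its results therefore apply to $w_N$, uniformly in $N$.

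**Lemma 6** *Given $\theta_k$, the matrix $\hat\theta_k$ has mean $T_N(\theta_k)$. If $N\ge n^{11}$, then $\|\hat\theta_k-T_N(\theta_k)\|\le n^{-5}$ with conditional probability at least $1-2n^2e^{-n/(2L^2)}$.*

*Proof* Given the sampled objective values, $\hat\theta_k$ has mean

$$\sum_h\big(w(\hat G_h)-w(\hat G_{h+1})\big)E_{\theta_k}[\Gamma\mid H=h].$$

Since $N\hat G_h$ is binomial, the first claim follows.

Step 3 is the average, over all tie-breaking orders of the samples, of the rule that gives rank $j$ the weight $w(j/N)-w((j-1)/N)$. These weights are nonincreasing and at most $L/N$. Changing one sample shifts a block of the other ranks by one, so their weights change by at most $L/N$ in total. Each entry of $\hat\theta_k$ therefore changes by at most $2L/N$.

By McDiarmid's inequality [11], a function of $N$ independent variables with differences bounded by $b$ deviates from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2/(Nb^2)}$. Take $\delta=n^{-5}$ and sum over the entries. □

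This brings us to the main result.

**Theorem 2** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. There are $c,C>0$ with the following property for all sufficiently large even $n$. Run Algorithm 1 with a random starting city, any smoothing factors, and $N\ge n^{11}$. Then, with probability at least $1-e^{-cn}$:*

1. *the bounds (9) and (10) hold for all $k\le e^{cn}$;*
2. *if also $N\le e^{cn}$, every tour sampled in these iterations has $H\le n/\log n$, whereas optimal tours have $H=n/2$.*

*Proof* We show by induction that $\theta_k$ satisfies (4) and (17), as long as the event in Lemma 6 has occurred at every earlier iteration. This is clear for $k=0$.

Suppose it holds at $k$, and that the event occurs again. Define $p^+$, $\zeta^+$ and $B^+$ using $w_N$. Since $p^+,q^+\ge c/n$, Lemmas 5 and 6 give

$$\hat\theta_k=\bar\theta(p^+)+Z(\zeta^+)+B^++\mathcal E,\qquad|\mathcal E_e|\le Cn^{-4}\bar\theta(p^+)_e.$$

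In the decomposition (12), the matrix $\mathcal E$ changes $p^+$ and $\zeta^+$ by $O(n^{-4}p^+)$. It changes $q^+$ and $B^+$ by $O(n^{-4}q^+)$. By Proposition 2, the components of $\hat\theta_k$ satisfy

$$\max\Big(\frac{\|\hat\zeta\|}{\hat p},\frac{\|\hat B\|}{\hat q}\Big)\le n^{-3}\Big(1-c\frac{\log n}n\Big)+Cn^{-4}\le n^{-3}.$$

By convexity, $\theta_{k+1}$ satisfies (17). Moreover,

$$n\hat p=np_k+D(r_k)+O(n/\sqrt N)+O(n^{-3}).$$

Thus (11) holds with $|\delta_k|\le1/n$, and the proof of Theorem 1 shows that $r_{k+1}$ satisfies (4). This completes the induction.

By Lemmas 2 and 5, $E_{\theta_k}[H]=(1+o(1))np_k$, so the same proof gives (9) and (10). A union bound over the iterations proves the first claim.

For the second, let $h=\lfloor n/\log n\rfloor$. Each $J_x$ with $x<n$ has conditional probability at most $\pi_x$, so

$$\bar P(H_0\ge h)\le\frac{(\sum_{x<n}\pi_x)^h}{h!}\le\Big(\frac{er(1+\log n)}h\Big)^h\le e^{-n/4}.$$

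Under (17) we have $P_\theta\le2\bar P$, and always $H\le H_0+1$. A union bound over all sampled tours finishes the proof, once $c$ is small enough. □

## 5 The projected algorithm

To identify the cause of the failure, we keep the instance, the generator (1) and the weights, and carry out the KL projection exactly. Fix $\alpha\in(0,1]$. Starting from the uniform matrix, set

$$\theta_{k+1}=\arg\max_\theta\ \sum_X\big(\alpha Q_{\theta_k}(X)+(1-\alpha)P_{\theta_k}(X)\big)\log P_\theta(X). \tag{19}$$

This is the smoothed projection of [1, Sect. 4.3], applied to the family (1). The restriction (4) is no longer imposed.

**Theorem 3** *Under Assumption 1, for every even $n\ge6$, the iteration (19) is well defined and $P_{\theta_k}(H=n/2)\to1$.*

*Proof* We first show that $E_{\bar Q}[M]>0$ for every $r\ge1$.

Couple all values of $r$ as follows. Take a uniformly random list of the cities and an independent uniform variable on $[0,1]$ for each pair. Visit the cities in list order, skipping those already visited. An opener with $t$ cities remaining pulls its twin if the variable of its pair is below $s/(t+s)$. This produces the law $\bar P$.

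By induction along the list, increasing $r$ can only lower each opener's $t$ and enlarge the set of pulled cities. A pair without a pull forms a twin arc in exactly two situations: all cities listed between its members are pulled, or its opener heads the list and all cities listed after its other member are pulled. Both situations persist as the pulled set grows. Hence the set of pairs forming twin arcs grows with $r$.

For $1\le h\le m$, choose a list that, read as a tour, has $h-1$ twin arcs, none of which involves its first city. For small $\delta>0$, the following event has probability at least a constant times $\delta$: this list is drawn, nothing is pulled at $r$, and the first city pulls its twin at $r+\delta$. Therefore $\bar P(H\ge h)$ has a strictly positive derivative in $r$.

By (14), $\partial\log\bar P/\partial\log r=M$. Hence

$$E_{\bar Q}[M]=\sum_{h=1}^m\big(\varphi(h)-\varphi(h-1)\big)\frac{\partial\bar P(H\ge h)}{\partial\log r}>0,$$

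because $\varphi$ is nondecreasing, has mean 1, and satisfies $\varphi(m)>1$.

Now suppose that $\theta_k$ is invariant, with ratio $r_k\ge1$. The objective in (19) is $\mathcal G$-invariant and concave in the logarithms of the entries. The first step of the tour makes it strictly concave apart from rescalings of the rows. By averaging over $\mathcal G$, a maximizer among invariant matrices is thus the unique maximizer among stochastic matrices.

Along the invariant matrices, the derivative with respect to $\log r$ is

$$\ell(r_k,r)=E\Big[H_0-\sum_{x<n}I_x\frac r{t_x+r-1}\Big],$$

where the expectation is under the mixture in (19). At $r=r_k$ it equals $\alpha E_{\bar Q}[M]>0$. As $r\to\infty$ it tends to $E[H_0]-m$, which is negative because optimal tours with a twin closing arc have positive weight. So the maximizer exists, and $r_{k+1}>r_k$.

If $r_k$ had a finite limit $r_\infty$, continuity would give $\ell(r_\infty,r_\infty)=0$, a contradiction. Thus $r_k\to\infty$, and the probability that every opener is followed by its twin tends to 1. □

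## 6 Conclusion

Arc frequencies and the KL projection can lead to very different outcomes. On the twin instance, the projected iteration converges to optimal tours, while the frequency iteration obtains a vanishing fraction of the available improvement. Among fixed weighting functions, the choice affects the stagnation level, to first order, only through the factor $\kappa^{2/3}$.

Theorems 1 and 2 are asymptotic and make no claim about the instances of at most 70 cities tested in [1]. The exponent 11 has not been optimized, and sample sizes of order $n^2$ are not covered. Theorem 2 also needs the random start, because the row of a depot is never renormalized and the proof of Proposition 2 gives no contraction for it. Whether the Monte Carlo algorithm with a fixed start can escape through that row remains open.
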